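# The Regret Price of Directional Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen et al. (2026) proposed directional stability as a route to efficient inference after adaptive experiments, on the grounds that stabilizing the whole design matrix may cost too much regret. We determine what directional stability itself costs. Consider the $d$-dimensional linear bandit on the unit ball with horizon $T\ge d^3$, and ask that standard errors attain the semiparametric efficiency bound for every target in a $k$-dimensional subspace. Up to logarithmic factors, the least possible regret is
$$d^{\,1+k/(2d)}\sqrt T .$$
The lower bound holds for all policies and follows from a fixed-point theorem and a channel-coding argument. The upper bound comes from an explicit policy that folds the target coordinates into the nuisance coordinates, and it admits an efficient, asymptotically normal estimator. We also price the weaker requirement of stability in probability around an arbitrary deterministic matrix. It costs $d^{3/2}\sqrt T$ when $d-k$ is bounded. As soon as $d-k\to\infty$, it is attainable, with valid least-squares Wald intervals, at any diverging multiple of the minimax regret $d\sqrt T$.

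## 1 Introduction

A bandit policy earns reward by reacting to its data, and those reactions make its design matrix random. The central limit theorem of Lai and Wei (1982) applies when this randomness vanishes in the limit. Shen et al. (2026) observed that a scalar target depends on the design only through its empirical Riesz representer, and they required only that object to stabilize. They called this *directional stability*. Their efficiency theory further requires stabilization around the expected design, which is the matrix in the canonical gradient.

The motivation for the weaker condition is that it should be cheaper in regret. Their paper does not establish such a saving: its application to LinUCB treats all directions at once and uses an inflated exploration bonus. We ask how much regret is needed when the targets of interest span only $k$ of the $d$ dimensions.

**Main message: the price is set by the fraction $k/d$.** The table gives the least worst-case regret for $T\ge d^3$. Upper and lower bounds agree up to powers of $\log d$ and an arbitrarily slowly diverging factor.

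| Requirement on all targets in a $k$-dimensional space | Least regret |
|---|---|
| None | $d\sqrt T$ |
| Standard errors attain the efficiency bound | $d^{1+k/(2d)}\sqrt T$ |
| Stability with failure probability $1/(24d)$ | $d^{1+k/(2d)}\sqrt T$ |
| Stability in probability, $d-k$ bounded | $d^{3/2}\sqrt T$ |
| Stability in probability, $d-k\to\infty$ | $d\sqrt T$ |

One might expect the efficiency bound for $k$ coordinates to cost at least the $k^{3/2}\sqrt T$ that it costs in a $k$-dimensional bandit. This is false. Adding $k$ unknown nuisance coordinates *lowers* the price to $k^{5/4}\sqrt T$.

**Relation to prior work.** For multi-armed bandits, Praharaj and Khamaru (2025), Chen and Lu (2026) and Wang, Ye and Zhong (2026) study the conflict between regret and stable pull counts. Halder et al. (2026) obtain stability by regularization. For linear bandits, Fan, Tan and Wei (2025) and Liu, Tan and Xu (2026) derive design limits and normality for LinUCB. The preprint arXiv:2612.06557 trades regret against the accuracy of confidence intervals, a different requirement from stability. Another line leaves the policy unconstrained and studies what estimators can achieve (Deshpande et al., 2018; Khamaru et al., 2021; Lin et al., 2023). We know of no earlier result that prices stability as a function of the target space.

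Several of our tools come from elsewhere. The $d\sqrt T$ rate and explore-then-exploit policies on the sphere are in Rusmevichientong and Tsitsiklis (2010). Gaining precision by folding a signal into more dimensions is Shannon's (1949) idea, and our iteration resembles the corrugations of Nash (1954) and Kuiper (1955). Topological lower bounds (Chase et al., 2023; Dixon et al., 2023) and randomly shifted rounding (Impagliazzo et al., 2022) appear in the study of replicability. Our bias correction uses the identity of Stein (1981).

**Application to LinUCB.** Shen et al. use a bonus $\gamma\gtrsim d^{5/2}$, for which the standard regret bound is at least of order $d^3\sqrt T$. Theorem 2 reduces the exponent of $d$ to $1+k/(2d)$. In the other direction, Corollary 1 shows that a rotation-equivariant policy needs regret of order $d^{3/2}\sqrt T$ for its standard error to attain the bound for even one target. LinUCB with its usual bonus and isotropic tie-breaking has regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). It therefore fails this requirement when $\log^2T\ll d\le T^{1/3}$.

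The paper makes three contributions.

- **A lower bound for all policies** (Section 3).
- **A matching policy with an efficient estimator** (Section 4).
- **Least-squares Wald inference at nearly minimax regret**, on any subspace of diverging codimension (Section 5).

### 1.1 Data and Statistical Model

Let $T\ge d\ge2$. In round $t\le T$, a possibly randomized policy chooses $Z_t\in\mathbb R^d$ with $|Z_t|\le1$ and observes
$$Y_t=Z_t^\top\beta+\varepsilon_t .$$
The noise $\varepsilon_t\sim\mathcal N(0,1)$ is independent of $Z_t$ and of the past. Later actions may depend on it. Put
$$\Theta=\{1\le|\beta|\le2\},\qquad \mathrm{Reg}=\sum_t(|\beta|-Z_t^\top\beta),\qquad R=\sup_{\beta\in\Theta}\mathbb E_\beta\mathrm{Reg}.$$
Write $\Lambda=\sum_tZ_tZ_t^\top$, $\bar\Lambda_\beta=\mathbb E_\beta\Lambda$ and $S=\sum_tZ_t\varepsilon_t$. The least-squares estimator is $\hat\beta=\beta+\Lambda^{-1}S$. For every policy, the laws of the trajectory satisfy
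$$\frac{dP_{\beta+h}}{dP_\beta}=\exp\Big(h^\top S-\tfrac12h^\top\Lambda h\Big).\tag{1}$$

### 1.2 Sequence of Target Spaces

The targets are $\nu^\top\beta$, for nonzero $\nu$ in a subspace $L$ of dimension $k\ge1$ that is known to the policy. After a rotation, $L$ is spanned by the first $k$ coordinates, and we write $x=(x_L,x_\perp)$. Define
$$\hat s^2=\nu^\top\Lambda^{-1}\nu,\qquad \bar s^2=\nu^\top\bar\Lambda_\beta^{-1}\nu .$$
Here $\hat s$ is the usual standard error. The *efficiency bound* $\bar s^2$ is the variance of the canonical gradient (Shen et al., Theorem 1). With an unpenalized representer, their one-step estimator equals $\nu^\top\hat\beta$.

**Notation.** We write $\|v\|_A^2=v^\top Av$, and $c,C$ denote positive universal constants. The quantities $d$, $L$ and the policy may depend on $T$. A limit holds *uniformly* if it holds along all sequences $\beta_T\in\Theta$ and $\nu_T\in L\setminus\{0\}$.

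## 2 Directional Stability

For a deterministic matrix $\tilde\Lambda\succ0$, set $\tilde s^2=\nu^\top\tilde\Lambda^{-1}\nu$ and
$$D=\big\|(\Lambda^{-1}-\tilde\Lambda^{-1})\nu\big\|_\Lambda\big/\tilde s .$$
Take $D=\hat s=\infty$ if $\Lambda$ is singular. This is the ratio $\|\hat\alpha_T-\tilde\alpha_T\|_{L^2(P_T)}/\tilde\sigma_T$ bounded in Proposition 2 of Shen et al., without the ridge penalty.

**Definition 1.** A policy is *$(\eta,\delta)$-stable on $L$* if for each $\beta\in\Theta$ there is $\tilde\Lambda_\beta\succ0$ such that $P_\beta(D>\eta)\le\delta$ for every nonzero $\nu\in L$. The stability is *centered* if one can take $\tilde\Lambda_\beta=\bar\Lambda_\beta$. A sequence of policies is *stable in probability* if it is $(\eta_T,\delta_T)$-stable with $\eta_T,\delta_T\to0$.

The next lemma shows that centered stability in probability is equivalent to the standard errors attaining the efficiency bound.

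**Lemma 1.** Let $a=\tilde\Lambda^{-1}\nu/\tilde s$.

(i) We have $|\hat s/\tilde s-1|\le D$ and $\big|\|a\|_\Lambda-1\big|\le D$.

(ii) If $\tilde\Lambda=\bar\Lambda_\beta$, then $D=o_P(1)$ if and only if $\hat s/\bar s\le1+o_P(1)$.

*Proof.* Scale $\nu$ so that $\tilde s=1$. Then
$$D^2=\hat s^2+\|a\|_\Lambda^2-2,\qquad \hat s\,\|a\|_\Lambda\ge\nu^\top a=1.\tag{2}$$
For $z=\hat s$ or $z=\|a\|_\Lambda$, this gives $D^2\ge(z-1/z)^2\ge(z-1)^2$. That proves (i) and one direction of (ii).

Conversely, $W=\|a\|^2_\Lambda$ has mean one, and $W\ge1-o_P(1)$ by (2). Hence $\mathbb E|W-1|=2\mathbb E(1-W)_+\to0$, and (2) gives $D=o_P(1)$. ∎

## 3 Lower Bound

**Theorem 1.** Suppose that a policy is either

- (a) centered $(\frac12,\frac14)$-stable on $L$, or
- (b) $\big(\frac12,\frac1{24(d-k+1)}\big)$-stable on $L$.

Then
$$R\ge c\min\big\{T,\ d^{\,1+k/(2d)}\sqrt T\big\}.$$

The full proof is in Appendix A.

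*Proof sketch.* By Brouwer's theorem, each unit target $\nu$ has a parameter at which its stabilized representer points along the parameter itself. At that parameter, low regret and stability force $\hat s=O(T^{-1/2})$.

Now view $\nu$ as a message, this parameter as its codeword and the experiment as a channel. Within a ball of radius $\sqrt{R/T}$, a low-regret design can give so small a standard error to only about a fraction $k^{-k/2}$ of the targets. The design therefore reveals about $\frac k2\log k$ nats. At regret $\omega d\sqrt T$, the channel carries at most $d\log(C\omega)$ nats. ∎

Call a policy *rotation-equivariant* if, for each orthogonal $O$, the law of $(OZ_t,Y_t)_t$ under $\beta$ is the law of $(Z_t,Y_t)_t$ under $O\beta$.

**Corollary 1.** A rotation-equivariant policy that satisfies (a) for a single target has $R\ge c\min\{T,d^{3/2}\sqrt T\}$.

*Proof.* The centered discrepancy has the same law at $(\beta,\nu)$ and at $(O\beta,O\nu)$. Since $\Theta$ is rotation invariant, (a) holds with $L=\mathbb R^d$. ∎

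## 4 Folded Design and Efficient Estimator

The policy is built from a map that stays near the identity and varies slowly wherever its value is close to $L$.

**Lemma 2 (Folding).** Let $H=Cd^{k/(2d)}\log^3d$. There is an explicit Lipschitz map $f:\mathbb R^d\to\mathbb R^d$ such that, almost everywhere,
$$|f(b)-b|\le\sqrt d,\qquad\|\nabla f(b)\|_{\rm op}\le H,\qquad\|\nabla f(b)\|_F^2\le H^2\big(1+|f_\perp(b)|^2\big).$$

The identity map would need $H=\sqrt d$. The construction is in Appendix B.

Fix $\epsilon\in(0,\frac12]$ and set
$$m=\lceil H\sqrt T/\epsilon\rceil,\qquad\rho=\sqrt{m/T},\qquad F(b)=\rho f(b/\rho).$$
We assume $16md\le T$. Otherwise, cycling through the basis vectors is a deterministic design with regret at most $4T\le64md$, and least squares is exactly normal. The *folded policy* has two stages.

1. Play each basis vector $m$ times, and let $b$ be the vector of sample means.
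2. Put $x=F(b)$ and play $w=x/|x|$ in the remaining $N=T-md$ rounds.

The estimator is least squares with a correction along $w$:
$$\check\beta=\hat\beta+\frac N{m+N}\,\frac{\operatorname{div}F(b)}{m|x|}\,w .$$
If $x=0$, take $w=e_1$ and omit the correction.

**Theorem 2.** The folded policy has the following properties.

(i) $R\le C\epsilon^{-1}d^{\,1+k/(2d)}\sqrt T\log^3d$.

(ii) It is $(\eta,\,2e^{-c\eta^2/\epsilon^2})$-stable on $L$ for every $\eta\in(0,1]$.

(iii) If $\epsilon\to0$, it is centered stable in probability on $L$, and uniformly
$$\hat s/\bar s\xrightarrow{p}1,\qquad\nu^\top(\check\beta-\beta)/\bar s\xrightarrow{d}\mathcal N(0,1).$$

The proof is in Appendix C. Theorems 1 and 2 give rows two to four of the table. In particular, $k=O(d/\log d)$ costs only logarithmic factors over the minimax regret.

**Remark 1 (The correction matters).** For $k=d$, the map $f$ is the identity. For the target $\nu=\beta$, the correction is then of order $d\sqrt T/m\asymp\epsilon\sqrt d/\log^3d$ standard errors, which can diverge while $\epsilon\to0$. So in growing dimension, centered stability alone does not make $\nu^\top\hat\beta$ asymptotically normal around the truth. Some further condition, such as the remainder condition in Theorem 2 of Shen et al., is needed.

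## 5 Stability in Probability

Theorem 1 assumes either centering or a failure probability small compared with the inverse codimension. If both are dropped, the price collapses.

**Theorem 3.** Suppose $d-k\to\infty$, and let $\omega_T\to\infty$ arbitrarily slowly. There are policies with $R\le\omega_Td\sqrt T$ for all large $T$ that are stable in probability on $L$ and satisfy, uniformly,
$$\nu^\top(\hat\beta-\beta)/\hat s\xrightarrow{d}\mathcal N(0,1).$$

The full proof is in Appendix D.

*Proof sketch.* Round $n$ nuisance coordinates of the greedy action to staggered grids, using one common random shift. By the pigeonhole principle, at every $\beta$ some two of them differ by a fixed nonzero amount with probability tending to one. That difference acts as a free intercept for the greedy rounds, so their instability does not reach the targets. ∎

**Remark 2 (Stabilizing matrix versus expected design).** Take $k\ge d/2$, $T\ge d^3$ and $\omega_T=o(d^{1/4})$. By Theorem 1, the standard errors of these policies fail to attain $\bar s$ somewhere.

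Least squares is not at fault. By (1) and $\|a\|_\Lambda\to1$, the path $\beta+ha$ is locally asymptotically normal. Hájek's convolution theorem then shows that no estimator regular along this path improves on least squares. In these designs $\bar s$ is lowered by information that arrives only on rare events.

## 6 Discussions

Directional stability can be polynomially cheaper than stability in all directions. For standard errors to attain the efficiency bound, the saving is governed by $k/d$, and obtaining it requires a policy built for the target space.

Our results concern the unit ball, Gaussian noise and a known horizon, with guarantees that are uniform over $\Theta$. As in Shen et al., efficiency is measured against the bound of the design actually run. We have not determined the logarithmic factors, the sharp dependence on $\eta$, or the price at failure probabilities between the regimes of Theorems 1 and 3. It also remains open whether uncorrected least squares can attain the efficiency bound at the regret of Theorem 2.

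## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bellec and Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- Chase, Moran and Yehudayoff (2023). Stability and replicability in learning. *FOCS*.
- Chen and Lu (2026). Bandit allocational instability. arXiv:2602.07472.
- Deshpande, Mackey, Syrgkanis and Taddy (2018). Accurate inference for adaptive linear models. *ICML*.
- Dixon, Pavan, Vander Woude and Vinodchandran (2023). List and certificate complexities in replicable learning. *NeurIPS*.
- Fan, Tan and Wei (2025). Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222.
- Halder, Sengupta, Chowdhury, Praharaj and Khamaru (2026). Stabilizing bandits using regularization. arXiv:2603.10184.
- Impagliazzo, Lei, Pitassi and Sorrell (2022). Reproducibility in learning. *STOC*.
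- Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Kuiper (1955). On $C^1$-isometric imbeddings. *Indag. Math.* 17.
- Lai and Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Lin, Ying, Ghosh, Khamaru and Zhang (2023). Statistical limits of adaptive linear models. arXiv:2310.00532.
- Liu, Tan and Xu (2026). Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213.
- Nash (1954). $C^1$ isometric imbeddings. *Ann. Math.* 60.
- *Optimal regret-inference tradeoffs in bandits: a geometric characterization* (2026). arXiv:2612.06557.
- Praharaj and Khamaru (2025). On instability of minimax optimal optimism-based bandit algorithms. Preprint.
- Rusmevichientong and Tsitsiklis (2010). Linearly parameterized bandits. *Math. Oper. Res.* 35.
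- Shannon (1949). Communication in the presence of noise. *Proc. IRE* 37.
- Shen, Zenati, Kallus, Gretton, Khamaru and Bibaut (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Wang, Ye and Zhong (2026). Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841.

# Appendix

- Appendix A proves the lower bound.
- Appendix B constructs the folding map.
- Appendix C analyzes the folded policy.
- Appendix D constructs and analyzes the rounding policy.

We use two groups of elementary inequalities. For $|\beta|=1$,
$$\operatorname{tr}\big((I-\beta\beta^\top)\Lambda\big)\le\sum_t|Z_t-\beta|^2\le2\,\mathrm{Reg},\qquad\beta^\top\Lambda\beta\ge T-2\,\mathrm{Reg}.\tag{3}$$
For $\beta\in\Theta$ and $w=x/|x|$,
$$\big|w-\beta/|\beta|\big|\le2|x-\beta|,\qquad|\beta|-w^\top\beta\le2|x-\beta|^2.\tag{4}$$

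## A Proof of Theorem 1

We may assume $R\le T/4$. Put $\omega=R/(d\sqrt T)$ and, in this appendix, $\rho=\sqrt{R/T}$.

**Step 1: Every policy has $\omega\ge1/8$.** Let $\bar Z=T^{-1}\sum_tZ_t$ and $z(\beta)=\mathbb E_\beta\bar Z$. By (1), $z$ is smooth with Jacobian $\mathbb E_\beta[\bar ZS^\top]$. Also $\mathbb E_\beta SS^\top=\bar\Lambda_\beta$. On the unit sphere, Cauchy–Schwarz and (3) give
$$\operatorname{tr}\big((I-\beta\beta^\top)\nabla z\big)\le\sqrt{2R/T}\,\sqrt{2R}.$$
By the divergence theorem on the sphere, the left side has the same average as $(d-1)\beta^\top z$. The latter is at least $(d-1)(1-R/T)$, and the claim follows.

This settles $k=1$, so assume $k\ge2$.

**Step 2: Every target has a root-$T$ standard error somewhere.** Fix a unit $\nu\in L$, and let $\mathbb H=\{|\beta|=1,\ \nu^\top\beta\ge0\}$. We claim that $\tilde s\le21/\sqrt T$ at some $\beta\in\mathbb H$. Lemma 1 then gives, at that $\beta$,
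$$P_\beta\big(\hat s\le32/\sqrt T\big)\ge3/4.\tag{5}$$

Suppose the claim is false. We will construct a continuous $u:\mathbb H\to\mathbb R^d$ with
$$\nu^\top u(\beta)=1,\qquad P_\beta\big(\|u(\beta)\|_\Lambda\le\sqrt T/2\big)\ge3/4.\tag{6}$$
The map $u/|u|$ sends $\mathbb H$ into itself. Brouwer's theorem therefore gives a $\beta$ with $u(\beta)=t\beta$, and $t\ge1$. At this $\beta$ we have $\beta^\top\Lambda\beta\le T/4$ with probability at least $3/4$. By (3), $R\ge9T/32$, a contradiction.

*Construction under (a).* Take $u=\bar\Lambda_\beta^{-1}\nu/\bar s^2$. It is continuous, and $\mathbb E_\beta\|u\|_\Lambda^2=\bar s^{-2}<T/441$. Markov's inequality gives (6).

*Construction under (b).* Let $n=d-k$ and $\delta=1/(24(n+1))$. For $v\in L$, let $A_\beta v$ be the unique vector in $\tilde\Lambda_\beta^{-1}L$ whose $L$-component is $v$. Put $\|v\|_\beta=\|A_\beta v\|_{\tilde\Lambda_\beta}$. On $L$, this norm is dual to the norm $\tilde s$ on targets.

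By Lemma 1, for each fixed $v\in L$ and each fixed target, each of the statements
$$\|A_\beta v\|_\Lambda\le\tfrac32\|v\|_\beta,\qquad\tfrac12\le\hat s/\tilde s\le\tfrac32\tag{7}$$
fails with $P_\beta$-probability at most $\delta$.

By (1), $\beta\mapsto P_\beta$ is continuous in total variation. Choose finitely many $\beta_i\in\mathbb H$ and a continuous partition of unity $(\pi_i)$ on $\mathbb H$ such that $\mathrm{TV}(P_\beta,P_{\beta_i})\le\delta$ whenever $\pi_i(\beta)>0$. Call such an index *active* at $\beta$, and abbreviate $A_i=A_{\beta_i}$ and $\|\cdot\|_i=\|\cdot\|_{\beta_i}$.

For an active $i$, each statement (7) for $\beta_i$ fails with $P_\beta$-probability at most $2\delta$. Since $4\delta<1$, the second statement and duality show that any two active norms are within a factor $3$ of each other.

By duality and our supposition, there are $v_i\in L$ with $\nu^\top v_i=1$ and $\|v_i\|_i\le\sqrt T/21$. Set $u(\beta)=\sum_i\pi_i(\beta)A_iv_i$. For any active $j$,
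$$u(\beta)=A_j\Big(\sum_i\pi_iv_i\Big)+\sum_i\pi_i(A_i-A_j)v_i .$$
The vectors $(A_i-A_j)v_i$ lie in $L^\perp$. By Carathéodory's theorem, the last sum is a convex combination of at most $n+1$ of them. So $2n+3$ applications of the first statement in (7) give
$$\|u(\beta)\|_\Lambda\le\big(\tfrac92+\tfrac32+\tfrac92\big)\sqrt T/21=\sqrt T/2,$$
except with probability $2\delta(2n+3)\le1/4$. This is (6).

**Step 3: Localization.** Fix a unit $\nu_0\in L$. Let $\Pi=I-\nu_0\nu_0^\top$ and $L'=L\cap\nu_0^\perp$. For $y\in L'$ with $|y|\le\rho$, put $\nu_y=\nu_0+y$, and let $\beta_y$ be the parameter given by Step 2 for $\nu_y/|\nu_y|$.

By (5) and Markov's inequality, with $P_{\beta_y}$-probability at least $1/2$,
$$\|\nu_y\|_{\Lambda^{-1}}\le36/\sqrt T\quad\text{and}\quad\mathrm{Reg}\le4R .$$
Let $v$ be the component of $\nu_y$ orthogonal to $\beta_y$. On this event, (3) gives
$$|v|^2=v^\top\nu_y\le\|v\|_\Lambda\|\nu_y\|_{\Lambda^{-1}}\le C\rho|v|.$$
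Since $\nu_y^\top\beta_y\ge0$, we obtain the deterministic bounds
$$|\beta_y-\nu_0|\le C\rho,\qquad1-\nu_0^\top\beta_y=\tfrac12|\beta_y-\nu_0|^2\le C\rho^2.\tag{8}$$
On the same event, (3) and (8) give $\operatorname{tr}(\Pi\Lambda)\le\sum_t|Z_t-\nu_0|^2\le C_1R$. Thus
$$P_{\beta_y}(E_y)\ge\tfrac12,\qquad E_y=\big\{\Lambda\succ0,\ \|\nu_y\|_{\Lambda^{-1}}\le36/\sqrt T,\ \operatorname{tr}(\Pi\Lambda)\le C_1R\big\}.$$

**Step 4: Change of measure.** Let $Q$ be the mixture of the laws $P_h$ over $h\sim\mathcal N(\nu_0,\Sigma)$, where $\Sigma=\rho^4\nu_0\nu_0^\top+(\rho^2/d)\Pi$. Integrating (1) and dropping the nonnegative completed square gives
$$\frac{dQ}{dP_{\beta_y}}\ge\det(I+\Sigma\Lambda)^{-1/2}\exp\Big(-\tfrac12\|\beta_y-\nu_0\|_{\Sigma^{-1}}^2\Big).$$
By (8), the exponential is at least $e^{-Cd}$. Note that $\rho^4T=\rho^2R=\omega^2d^2$. On $E_y$, Fischer's inequality, the AM–GM inequality and Step 1 give
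$$\det(I+\Sigma\Lambda)\le(1+\omega^2d^2)(1+C\omega^2)^{d-1}\le(C\omega)^{2d}.$$
Hence $Q(E_y)\ge(C\omega)^{-d}$ for every $y$.

**Step 5: Volume.** Fix $\Lambda\succ0$ with $\operatorname{tr}(\Pi\Lambda)\le C_1R$, and let $\Lambda'$ be its compression to $L'$. If $E_y$ holds, then $z^\top y=z^\top\nu_y\le36\|z\|_\Lambda/\sqrt T$ for all $z\in L'$. So $y$ lies in the ellipsoid $\|y\|_{\Lambda'^{-1}}\le36/\sqrt T$. Its volume relative to the ball of radius $\rho$ is
$$(36/\sqrt R)^{k-1}\sqrt{\det\Lambda'}\le\big(C/(k-1)\big)^{(k-1)/2}.$$
Averaging Step 4 over $y$ in that ball and using Fubini's theorem yields
$$\omega\ge c\,(k-1)^{(k-1)/(2d)}\ge c'\,d^{k/(2d)} .$$
The last inequality uses $t^t\ge e^{-1/e}$ with $t=(k-1)/d$, and $d^{1/d}\le e^{1/e}$. ∎

## B Proof of Lemma 2

**Step 1: A planar fold.** Choose smooth nondecreasing functions $s_\pm$ with $s_\pm(0)=0$ and $s_\pm(y+1)=s_\pm(y)+1$. Require that $s_+'=0$ where $\sin2\pi y>-\frac12$, and that $s_-'=0$ where $\sin2\pi y<\frac12$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ for $t\le-\frac1{16}$ and $1$ for $t\ge\frac1{16}$. Define
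$$\phi(y,t)=\chi_0(t)s_+(y)+(1-\chi_0(t))s_-(y),\qquad\tau(y,t)=16t-4\sin2\pi y .$$
These functions have three properties.

- **(F1)** $|\phi-y|\le1$, and $\partial_t\phi$ and $\nabla\tau$ are bounded.
- **(F2)** If $|t|\ge\frac12$, then $\tau/t\ge1$.
- **(F3)** If $|\tau|<1$, then $\partial_y\phi=0$.

For (F3), note that $|\tau|<1$ means $|\sin2\pi y-4t|<\frac14$. Then $\chi_0(t)>0$ forces $s_+'(y)=0$, and $\chi_0(t)<1$ forces $s_-'(y)=0$.

**Step 2: Composing folds.** Consider a block of $d_0=k_0+n_0$ coordinates $(y,t)\in\mathbb R^{k_0}\times\mathbb R^{n_0}$, with target part $y$ and nuisance part $t$. A fold of the pair $(i,j)$ with period $\lambda$ is the update
$$(y_i,t_j)\longmapsto\big(\lambda\phi(y_i/\lambda,t_j),\ \tau(y_i/\lambda,t_j)\big).$$
Let $(y^{(r)},t^{(r)})$ be the state after $r$ folds, as a function of the initial point. Let $\mathcal U_r=\{\|t^{(r)}\|_\infty<1\}$. By (F2), $\mathcal U_r\subset\mathcal U_{r-1}$.

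Suppose that $|\nabla y_i^{(r-1)}|\le\alpha_i$ and $|\nabla t_j^{(r-1)}|\le\gamma_j$ on $\mathcal U_{r-1}$. Take $\lambda=\alpha_i/(g\gamma_j)$ with $g\ge1$. By (F1) and (F3), there is a universal $C_0>1$ such that
$$|\nabla y_i^{(r)}|\le C_0\alpha_i/g\ \text{ on }\mathcal U_r,\qquad|\nabla t_j^{(r)}|\le C_0g\gamma_j\ \text{ on }\mathcal U_{r-1}.\tag{9}$$

Put $K=C_0^3d^{k_0/(2d_0)}$ and $\alpha_*=\min\{1,K/\sqrt d\}$, and start with all $\alpha_i=\gamma_j=1$. As long as some $\alpha_i>C_0\alpha_*$ and some $\gamma_j<K/C_0$, fold that pair with
$$g=\min\{\alpha_i/\alpha_*,\ K/\gamma_j\}>C_0,$$
and update the two bounds by (9).

Throughout, $\alpha_*\le\alpha_i\le1$, $1\le\gamma_j\le C_0K$ and $\lambda\le1$. Each fold makes $\alpha_i=C_0\alpha_*$ or $\gamma_j=C_0K$, after which that coordinate is not used again. The process therefore stops after $\ell\le d_0$ folds.

Each fold multiplies $\prod_i\alpha_i\prod_j\gamma_j$ by $C_0^2$, so the final product is at most $C_0^{2d_0}$. Suppose that some $\alpha_i>C_0\alpha_*$ at the end. Then $\alpha_*=K/\sqrt d$ and all $\gamma_j\ge K/C_0$. The product would exceed
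$$(K/\sqrt d)^{k_0}(K/C_0)^{n_0}\ge C_0^{2d_0},$$
which is impossible. Hence
$$|\nabla y_i^{(\ell)}|\le C_0K/\sqrt d\ \text{ on }\mathcal U_\ell,\qquad|y^{(\ell)}-y|\le d_0\ \text{ everywhere}.\tag{10}$$

**Step 3: Extension outside $\mathcal U_\ell$.** Let $\chi(t)=\min\{1,(2-2\|t\|_\infty)_+\}$, with $\|t\|_\infty=0$ if $n_0=0$. Define
$$\theta=t+\sum_{r=1}^\ell\chi(t^{(r-1)})\,\big(t^{(r)}-t^{(r-1)}\big).$$
The $r$th term vanishes outside $\mathcal U_{r-1}$. Inside $\mathcal U_{r-1}$ it has norm at most $19$ and, by (9), gradient at most $CK$. So $|\theta-t|\le19d_0$, and $|\nabla\theta_j|\le Cd_0K$ almost everywhere.

We claim that $\{\|\theta\|_\infty<\frac12\}\subset\mathcal U_\ell$. Outside $\mathcal U_\ell$, let $r\ge0$ be the first index with $|t_j^{(r)}|\ge\frac12$ for some $j$. The first $r$ weights equal one, so the sum up to $r$ telescopes. By (F2), every later increment of coordinate $j$ is zero or has the sign of $t_j^{(r)}$. Hence $|\theta_j|\ge\frac12$, as claimed.

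Let $\lambda_0=\operatorname{arsinh}\sqrt d$. Define $\Gamma(s)=\sinh(4\lambda_0s)/(4\sqrt d)$ for $|s|\le\frac14$, and $\Gamma(s)=s$ otherwise. This function is continuous, and
$$|\Gamma'|\le C\log d\,\min\{1,\ d^{-1/2}+|\Gamma|\}.$$
Define the block map $(p,q)$ by
$$p=y+\chi(2\theta)\,(y^{(\ell)}-y),\qquad q_j=\Gamma(\theta_j).$$
It is locally Lipschitz and moves each point by at most $Cd_0$.

Where $\|\theta\|_\infty<\frac14$, we have $p=y^{(\ell)}$, and (10) applies. Elsewhere $|q|\ge\frac14$, and the claim together with (10) gives $|\nabla p_i|\le Cd_0^2K$. Almost everywhere, therefore,
$$\|\nabla(p,q)\|_F\le Cd_0^{3/2}(d_0+\log d)\,K\,\min\{1,\ d^{-1/2}+|q|\}.\tag{11}$$

**Step 4: Assembling the blocks.** Deal the coordinates $1,\dots,d$ cyclically into $\lceil d/\log(ed)\rceil$ blocks. Each block has $d_0\asymp\log d$ and $k_0/d_0\le k/d+2/d_0$. Hence $K\le Cd^{k/(2d)}$ in every block.

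Let $f^\circ$ be the product of the block maps, and let $H_0=Cd^{k/(2d)}\log^{5/2}d$. By (11),
$$\|\nabla f^\circ\|_{\rm op}\le H_0,\qquad\|\nabla f^\circ\|_F^2\le2H_0^2(1+|f_\perp^\circ|^2).$$
Also $|f^\circ(b)-b|\le\kappa\sqrt d$ with $\kappa=C\sqrt{\log d}\ge1$. The map $f(b)=f^\circ(\kappa b)/\kappa$ satisfies the lemma with $H=\sqrt2\,\kappa H_0$. ∎

## C Proof of Theorem 2

Write $b=\beta+\xi/\sqrt m$ with $\xi\sim\mathcal N(0,I_d)$. Write the mean reward of the second stage as $w^\top\beta+\zeta/\sqrt N$, where $\zeta$ is an independent standard normal. Since $H/\sqrt m\le\epsilon\rho$, the map $\xi\mapsto x$ is $\epsilon\rho$-Lipschitz.

Besides Gaussian concentration, we use two facts about Lipschitz maps $g:\mathbb R^d\to\mathbb R^d$ evaluated at $\xi$:
$$\mathbb E|g-\mathbb Eg|^2\le\mathbb E\|\nabla g\|_F^2,\qquad\mathbb E(\xi^\top g-\operatorname{div}g)^2\le\mathbb E|g|^2+\mathbb E\|\nabla g\|_F^2.\tag{12}$$
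The first is the Gaussian Poincaré inequality. The second follows from the second-order Stein identity (Bellec and Zhang, 2021).

**Step 1: Regret.** By (4) and $m\ge\sqrt T$,
$$R\le4md+4T(\rho^2d+d/m)\le Cmd.$$
This proves (i).

**Step 2: Fluctuation of the action.** Let $x_0=\mathbb Ex$, $w_0=x_0/|x_0|$ and $r^2=\rho^2+|x_{0,\perp}|^2$. Since $|x_0-\beta|\le\rho\sqrt d\le\frac14$, we have $\frac34\le|x_0|\le\frac94$ and $r\le3$.

Put $J=\mathbb E\|\nabla F(b)\|_F^2/m$. Lemma 2 and (12) give
$$J\le\epsilon^2(\rho^2+\mathbb E|x_\perp|^2)\le\epsilon^2(r^2+J).$$
Consequently
$$\mathbb E|x-x_0|^2\le J\le2\epsilon^2r^2.\tag{13}$$

**Step 3: Stability.** Let $\tilde\Lambda=mI+Nw_0w_0^\top$. Scale $\nu\in L$ so that $\tilde s=1$, and put $a=\tilde\Lambda^{-1}\nu$ and $\mu=w_0^\top a$. Then
$$\nu=ma+N\mu w_0,\qquad m|a|^2+N\mu^2=1.$$
Because $\nu_\perp=0$, we have $ma_\perp=-N\mu w_{0,\perp}$. Hence $1\ge N^2\mu^2(1/N+|w_{0,\perp}|^2/m)$, and so
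$$|a|\le m^{-1/2},\qquad\sqrt N|\mu|\le1,\qquad N|\mu|\le C\sqrt m/r.\tag{14}$$

Define
$$X=\sqrt T\,|a^\top(x-x_0)|+|x-x_0|/r .$$
This is a $2\epsilon$-Lipschitz function of $\xi$, and $\mathbb EX^2\le C\epsilon^2$ by (12) and (13). Gaussian concentration gives $P(X>t)\le2e^{-ct^2/\epsilon^2}$.

Let $\Delta=w-w_0$, so that $\Delta=(x-x_0)/|x|+(|x_0|/|x|-1)w_0$. On the event $\{|x|\ge\frac38\}$, which contains $\{X\le\frac18\}$,
$$|\Delta|\le CrX,\qquad\sqrt N\,|a^\top\Delta|\le CX.\tag{15}$$
Since $\Lambda=mI+Nww^\top$, we have $(\Lambda-\tilde\Lambda)a=N(a^\top\Delta)w+N\mu\Delta$. On the same event,
$$D=\|(\Lambda-\tilde\Lambda)a\|_{\Lambda^{-1}}\le\sqrt N|a^\top\Delta|+N|\mu||\Delta|/\sqrt m\le CX .$$
This proves (ii).

**Step 4: Centering.** Chebyshev's inequality for $w_0^\top x$ gives $P(|x|<\frac38)\le C\epsilon^2\rho^2$. We always have $N(a^\top\Delta)^2\le4\rho^{-2}$. Together with (15), this yields $N\,\mathbb E(a^\top\Delta)^2\le C\epsilon^2$. Hence
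$$a^\top\bar\Lambda_\beta a=m|a|^2+N\,\mathbb E(\mu+a^\top\Delta)^2\le1+C\epsilon .$$
By Cauchy–Schwarz, $\bar s^2\ge1/(1+C\epsilon)$.

Now let $\epsilon\to0$. Step 3 and Lemma 1(i) give $\hat s\to1$ in probability. Lemma 1(ii) then gives centered stability, and so $\bar s\to1$.

**Step 5: Normality.** Put
$$h=\frac{N\,\nu^\top w}{m+N},\qquad M=\frac{(x-x_0)^\top\xi}{\sqrt m}-\frac{\operatorname{div}F(b)}m .$$
The normal equations give $\hat\beta=b+\frac N{m+N}w\,(\zeta/\sqrt N-w^\top\xi/\sqrt m)$. Therefore
$$\nu^\top(\check\beta-\beta)=\big[\sqrt m\,a^\top\xi+\sqrt N\mu\zeta\big]+(h-N\mu)\frac{\zeta}{\sqrt N}+\Big(N\mu-h\frac{|x_0|}{|x|}\Big)\frac{w_0^\top\xi}{\sqrt m}-\frac{hM}{|x|}.$$
The bracket is exactly $\mathcal N(0,1)$.

Note that $N\mu=N\nu^\top w_0/(m+N)$. On $\{X\le\frac18\}$, (14) and (15) give
$$|h-N\mu|\le|\nu^\top\Delta|\le C\sqrt m\,X,\qquad|h|\le C\sqrt m/r,\qquad\big||x_0|/|x|-1\big|\le CrX.$$
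So the second and third terms are $O_P(\epsilon)$. By (12) and (13), $\mathbb EM^2\le4\epsilon^2r^2/m$, so the last term is $O_P(\epsilon)$ as well. All constants are universal, which proves (iii). ∎

## D Proof of Theorem 3

Choose $n\to\infty$ with $n\le d-k$ and $n^6=o(\omega_T)$. After enlarging $L$, we may assume that its codimension is $n$. If $T<n^{12}d^2$, cycle through the basis vectors; this deterministic design has regret at most $4T\le4n^6d\sqrt T$. Otherwise set
$$\rho^2=n^3d/\sqrt T,\qquad m=\lceil n\sqrt T\rceil,\qquad m'=\lceil n/\rho^2\rceil .$$

The policy has three stages.

1. Play each basis vector of $L$ $m$ times and each basis vector of $L^\perp$ $m'$ times. The sample means are $b_L=\beta_L+\xi/\sqrt m$ and $b_\perp=\beta_\perp+\xi'/\sqrt{m'}$.
2. Draw one uniform $U\in(0,1)$. Let $x=(b_L,x_\perp)$ and $w=x/|x|$, where
$$x_{\perp,j}=\rho\big(\lfloor b_{\perp,j}/\rho+U\rfloor+j/n\big),\qquad j=1,\dots,n.$$
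3. Play $(w_L,0)$ for $N_1=\lfloor\mathsf N(b_\perp)\rfloor$ rounds, where $\mathsf N(z)=(T/d^2)\min\{1,(nd\rho/|z|)^2\}$. Play $w$ in the remaining $N_2$ rounds.

For large $T$ we have $N_2\ge T/2$. We argue along arbitrary sequences $\beta\in\Theta$ and $\nu\in L\setminus\{0\}$.

**Step 1: Regret.** We have
$$\mathbb E|b-\beta|^2+\mathbb E|x-\beta|^2\le C(d/m+n\rho^2)\le Cn^4d/\sqrt T=o(1).$$
The first stage costs at most $Cnd\sqrt T$. By (4), playing $(w_L,0)$ in place of $w$ adds
$$w_\perp^\top\beta_\perp\le C\big(|b_\perp|^2+|b-\beta|^2+|x-\beta|^2\big)$$
per round. Also $N_1|b_\perp|^2\le Tn^2\rho^2$. Applying (4) to $w$ itself, we obtain $R\le Cn^5d\sqrt T$.

**Step 2: A stable nuisance direction.** Put $\tilde N=\mathsf N(\beta_\perp)/|\beta|^2$. Then $\tilde N\to\infty$ and $\tilde N\le T/d^2$. Since $|b_\perp-\beta_\perp|=O_P(\rho)$, we have $N_1/|x|^2=\tilde N(1+o_P(1))$.

We claim that some deterministic $u\in\mathbb R^n$ satisfies
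$$nm'|u|^2=o(\tilde N),\qquad T(1-u^\top x_\perp)^2=o_P(\tilde N).\tag{16}$$

Suppose first that $|\beta_\perp|>nd\rho$, and take $u=\beta_\perp/|\beta_\perp|^2$. Here $\tilde N\asymp Tn^2\rho^2/|\beta_\perp|^2$ and $|x_\perp-\beta_\perp|^2=O_P(n\rho^2)$. The two quantities in (16) are therefore $O(\tilde N/(n^6d^2))$ and $O_P(\tilde N/n)$.

Otherwise $\tilde N\asymp T/d^2$. By the pigeonhole principle, there are $i\ne j$ and an integer $z$ with $|(\beta_{\perp,i}-\beta_{\perp,j})/\rho-z|\le1/n$. The two corresponding floors differ by exactly $z$, except with probability at most
$$\mathbb E\big|(b_{\perp,i}-b_{\perp,j})/\rho-z\big|\le1/n+\sqrt{2/n}.$$
Take $u=(e_i-e_j)/\{\rho(z+(i-j)/n)\}$. Then $u^\top x_\perp=1$ with probability tending to one. Also $|u|^2\le2n^2/\rho^2$, so $nm'|u|^2\le4T/(n^2d^2)$. This proves (16).

**Step 3: Eliminating the nuisance.** Let $\zeta_1,\zeta_2$ be the standardized noise averages of the last two groups of rounds. They are standard normal and independent of each other and of $(\xi,\xi',U)$. Put $N_3=(1/N_2+|w_\perp|^2/m')^{-1}$.

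Block elimination gives $\hat s^2=\nu^\top G^{-1}\nu$ and $g:=\hat\beta_L-\beta_L=G^{-1}S'$, where
$$G=mI+(N_1+N_3)w_Lw_L^\top,$$
$$S'=\sqrt m\,\xi+\Big[\sqrt{N_1}\,\zeta_1+N_3\Big(\frac{\zeta_2}{\sqrt{N_2}}-\frac{w_\perp^\top\xi'}{\sqrt{m'}}\Big)\Big]w_L .$$
By (16), $u^\top x_\perp\to1$ in probability. Hence $N_3\le m'/|w_\perp|^2=O_P(m'|u|^2)=o_P(\tilde N/n)$. By Cauchy–Schwarz, the term of the bracket containing $N_3$ is $O_P(\sqrt{nN_3})$. Thus, for some $\kappa=1+o_P(1)$,
$$G=mI+\kappa\tilde Nb_Lb_L^\top,\qquad S'=\sqrt m\,\xi+\sqrt{\tilde N}\,(\zeta_1+o_P(1))\,b_L.\tag{17}$$

**Step 4: Stability.** Let $\tilde G=mI+\tilde N\beta_L\beta_L^\top$. Define $\tilde\Lambda\succ0$ through its quadratic form,
$$\|v\|^2_{\tilde\Lambda}=\|v_L\|_{\tilde G}^2+|v_\perp+(\beta_L^\top v_L)u|^2 .$$
Scale $\nu$ so that $\tilde s=1$, and let $a=\tilde\Lambda^{-1}\nu$ and $\mu=\beta_L^\top a_L$. Then
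$$a_L=\tilde G^{-1}\nu,\qquad a_\perp=-\mu u,\qquad m|a_L|^2+\tilde N\mu^2=1.$$
Since $d\sqrt{\tilde N}/m\le1/n$, we have $\sqrt{\tilde N}\,\|b_L-\beta_L\|_{\tilde G^{-1}}=o_P(1)$. Hence $\|\tilde G^{-1/2}G\tilde G^{-1/2}-I\|_{\rm op}=o_P(1)$, and $\hat s\to1$ in probability.

Next, $x^\top a=\xi^\top a_L/\sqrt m+\mu(1-u^\top x_\perp)$. By (16) and $T/m^2\to0$,
$$\|a\|_\Lambda^2\le a_L^\top Ga_L+m'\mu^2|u|^2+T(x^\top a)^2/|x|^2=1+o_P(1).$$
By (2), $D=o_P(1)$.

**Step 5: Normality.** Since $\nu=\tilde Ga_L$,
$$\nu^\top g=a_L^\top S'+\tilde N(\mu-\kappa a_L^\top b_L)\,b_L^\top g-\tilde N\mu\,\xi^\top g/\sqrt m.\tag{18}$$
We have $\sqrt{\tilde N}(a_L^\top b_L-\mu)=o_P(1)$. So the first term of (18) equals $\sqrt m\,a_L^\top\xi+\sqrt{\tilde N}\mu\zeta_1+o_P(1)$, and its leading part is exactly $\mathcal N(0,1)$.

For the second term, note that $\sqrt m\,b_L^\top\xi=\sqrt m\,\beta_L^\top\xi+|\xi|^2=O_P(\sqrt m|b_L|+d)$. By (17),
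$$\sqrt{\tilde N}\,b_L^\top g=\frac{\sqrt{\tilde N}\,b_L^\top S'}{m+\kappa\tilde N|b_L|^2}=O_P\big(1+d\sqrt{\tilde N}/m\big)=O_P(1).$$
Since $\sqrt{\tilde N}(\mu-\kappa a_L^\top b_L)=o_P(1)$, the second term of (18) is $o_P(1)$.

Finally, (17) gives $|g|=O_P(\sqrt{d/m})$, so the third term is $O_P(d\sqrt{\tilde N}/m)=o_P(1)$. As $\hat s\to1$, we conclude that $\nu^\top(\hat\beta-\beta)/\hat s\xrightarrow{d}\mathcal N(0,1)$. ∎
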